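\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\overline{\Phi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Extremes at the union bound]{The Extremes of Bad Science Matrices and Gaussian Vectors at the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be any matrix with $m\to\infty$ rows of $\ell_2$-norm at most one, let $x$ be a uniform sign vector, and let $t$ be the union-bound level, defined by $2m\tail(t)=1$. We prove that every subsequential limit of $t(\|Ax\|_\infty-t)$ is a Gumbel variable plus an independent shift with values in $[-\infty,\infty)$. With high probability, any two rows whose values come within $O(1/t)$ of $t$ are nearly orthogonal or nearly parallel. After near-duplicates are removed, these values form a randomly shifted Poisson process in the limit. No assumption is made on the entries of $A$ or on the angles between its rows.

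The same structure holds for Gaussian vectors with variances at most one and arbitrary correlations. Under the normalization of the i.i.d.\ case, every subsequential limit of the maximum is then either $-\infty$ or a Gumbel variable plus an independent convex function of one standard normal variable. We also obtain the Poisson structure for arbitrary periodic point sets in high dimension, seen from a random location. The main tool is a positivity principle for reversible systems of correlated Brownian particles, which comes from asymptotic equality in the Level-1 inequality.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction}
Let $A\in\R^{m\times n}$ have rows $a_1,\dots,a_m$ of Euclidean norm at most one, and let $x$ be uniform on $\{-1,1\}^n$. Each row is a fair test of $n$ coin tosses, and $\|Ax\|_\infty$ is what a scientist reports after running all the tests and keeping the most striking one. The bad science matrix problem concerns the matrices for which
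\[
\beta(A)=\E\|Ax\|_\infty
\]
is large. Write $\tail$ for the standard normal tail. The level at which the union bound expects one significant test is the solution of $2m\tail(t)=1$, namely
\begin{equation}\label{eq:t}
t=\sqrt{2\log (2m)}-\frac{\log\log(2m)+\log(4\pi)+o(1)}{2\sqrt{2\log(2m)}} .
\end{equation}
Independent Gaussian tests reach this level up to $O(1/t)$. Their largest values form a Poisson process in the limit, and the maximum has a Gumbel law.

Many strongly dependent families reach the same level, and one may ask what their extremes can look like. Could a carefully designed matrix produce a new limit law? Could its best and second best tests typically meet at an angle of $60^\circ$? We show that both answers are negative. At the level $t$, dependence can create near-duplicates of a test, and it can shift all the extreme values by a common random amount. It has no other effect on the top values in the limit. For Gaussian data this gives an extreme value theorem with no condition on the correlations.

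\subsection{Existing Results}
Steinerberger \cite{St} introduced the problem and showed that the largest value of $\beta$ on $n\times n$ matrices is $(1+o(1))\sqrt{2\log n}$. Albors et al.\ \cite{Al} proved that the rows of a maximizer are the normalized centroids of their Voronoi cells. Sinha \cite{Si} showed that most of these cells nearly saturate the Level-1 inequality. Using the central limit theorem of \cite{FKLZ}, he also proved that $\beta=t+O(1/t)$ for random sign matrices and for matrices built from Hadamard matrices. His matching upper bound assumes flat entries and a non-degenerate Gram matrix, and he asks whether these assumptions can be removed.

Gaussian approximation is now available without covariance restrictions \cite{CCKK}, but it leaves open what the Gaussian maximum looks like. The limit theorems that we know for Gaussian maxima all impose a structure on the correlations. For stationary sequences with correlations $r_k$, Berman \cite{Be} obtained the Gumbel law when $r_k\log k\to0$. Mittal and Ylvisaker \cite{MY} obtained a Gumbel variable plus an independent normal one when $r_k\log k$ has a finite positive limit. Clusters of nearly equal variables appear in \cite{HHR}, and hierarchical correlations are treated in \cite{BK}.

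For arbitrary correlations there are comparison inequalities, such as those of \v{S}id\'ak \cite{Sid} and Mulgund \cite{Mu}. It is also known that a Gaussian field whose maximum is $(1+o(1))\sqrt{2\log m}$ has many nearly orthogonal near-maxima \cite{Ch,DEZ}. These results do not describe the possible limit laws, and they do not exclude correlated pairs among the largest values.

\section{Main results}

\subsection{Overview}
The paper has three main conclusions.

\noindent\textit{(1) Orthogonal or parallel.} For every matrix with rows of norm at most one, two tests that are simultaneously within $O(1/t)$ of the level $t$ are, with high probability, nearly orthogonal or nearly parallel. The precision matters. In Section~\ref{sec:examples} we give matrices that fall short of $t$ by only $O(\log\log m)/t$ and whose two best tests have inner product $\pm1/2$.

\noindent\textit{(2) The limit laws.} Up to near-duplicates, every limit of the extremal process is a Poisson process with a random shift. For Gaussian vectors the shift, if finite, is distributed as a convex function of a normal variable. Every piecewise linear convex function occurs, up to an additive constant.

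\noindent\textit{(3) A common mechanism.} Both statements follow from a classification of reversible particle systems, Theorem~\ref{thm:system}. It applies equally to the points of a high-dimensional periodic set that are closest to a random location.

\subsection{Setup}
A \emph{particle} is a pair $(h,u)$ consisting of a height $h\in\R$ and a direction $u$ with $|u|\le1$. The \emph{overlap} of two particles is the inner product of their directions. Given a family of particles, list it by decreasing height, breaking ties by any fixed rule. Retain a particle if its overlap with every previously retained particle is less than $1/2$. Let $H_1\ge H_2\ge\cdots$ be the retained heights, with $H_k=-\infty$ if fewer than $k$ particles are retained. In particular $H_1$ is the largest height.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Then $-\log\Gamma_1$ has the Gumbel law, whose mean is Euler's constant $\gamma$.

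\begin{definition}\label{def:cox}
A sequence of random families of particles has \emph{Cox extremes} if the following two statements hold.
\begin{enumerate}
\item[(D)] For all $L,\eps>0$, with probability tending to one, any two particles of height at least $-L$ have overlap in $(-\eps,\eps)\cup(1-\eps,1]$.
\item[(C)] Every subsequence has a further subsequence along which
\[
(H_k)_{k\ge1}\longrightarrow(\log Z-\log\Gamma_k)_{k\ge1}
\]
in law on $[-\infty,\infty)^{\mathbb N}$. Here $Z\ge0$ is a random variable independent of $(\Gamma_k)$, with $\E Z\le1$.
\end{enumerate}
\end{definition}

The law of $Z$ may depend on the subsequence. The value $Z=0$ is allowed, and means that all heights escape to $-\infty$.

\subsection{Structure of the best tests}

\begin{theorem}\label{thm:coins}
Consider any sequence of matrices $A\in\R^{m\times n}$ with rows of norm at most one, where $m\to\infty$ and $n$ is arbitrary. Let $2m\tail(t)=1$ and let $x$ be uniform on $\{-1,1\}^n$. Then the $2m$ particles with directions $u=\pm a_i$ and heights $h=t(\ip ux-t)$ have Cox extremes. In particular, along the subsequences in \textup{(C)},
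\[
\PP\Bigl(\|Ax\|_\infty\le t+\frac yt\Bigr)\longrightarrow\E\exp(-Ze^{-y})\qquad(y\in\R).
\]
\end{theorem}

The degenerate value $Z=0$ does not occur for matrices that attain the expansion $\beta=t+O(1/t)$ of \cite{Si}. For them some statistics have a universal limit, without passing to a subsequence.

\begin{corollary}\label{cor:near}
In the setting of Theorem~\ref{thm:coins}:
\begin{enumerate}
\item[(a)] If $\beta(A)\ge t-O(1/t)$, then $Z>0$ almost surely. For each fixed $k$, with probability tending to one, any two of the $k$ best tests have inner product within $o(1)$ of $\{-1,0,1\}$.
\item[(b)] Suppose in addition that $\max_{i\ne j}|\ip{a_i}{a_j}|$ stays bounded away from $1$. Let $T_1\ge T_2\ge\cdots$ be the ordered values $|\ip{a_i}x|$. Then the rescaled gaps $kt(T_k-T_{k+1})$, $k\ge1$, converge jointly to independent standard exponential variables.
\item[(c)] Without either assumption, $\beta(A)\le t+(\gamma+o(1))/t$.
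\end{enumerate}
\end{corollary}

Part (c) is a by-product. It is the upper bound of \cite{Si} without the flatness and non-degeneracy assumptions.

\subsection{Gaussian vectors and periodic sets}

\begin{theorem}\label{thm:gauss}
For $m\to\infty$, let $(X_1,\dots,X_m)$ be any centered Gaussian vector with variances at most one. Write $X_i=\ip{a_i}g$ with $g$ standard Gaussian, and let $m\tail(t)=1$.
\begin{enumerate}
\item[(a)] The particles $(t(X_i-t),a_i)$ have Cox extremes.
\item[(b)] Every subsequential limit in law of $t(\max_iX_i-t)$ is either identically $-\infty$ or of the form
\begin{equation}\label{eq:law}
-\log\Gamma_1+f(\xi),
\end{equation}
where $\xi$ is standard normal and independent of $\Gamma_1$, and $f:\R\to\R$ is convex.
\item[(c)] Conversely, if $f$ is a maximum of finitely many affine functions, then some translate of the law \eqref{eq:law} occurs as such a limit.
\end{enumerate}
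\end{theorem}

Thus \eqref{eq:law} describes the finite limit laws exactly, up to translation and weak closure. Berman's limit corresponds to constant $f$, and that of Mittal and Ylvisaker to affine $f$.

A \emph{periodic set} is a finite union of translates of a lattice.

\begin{theorem}\label{thm:points}
For $n\to\infty$, let $\mathcal P\subset\R^n$ be any periodic set with one point per unit volume, and let $x$ be uniform in a fundamental domain. To each $c\in\mathcal P$ attach the direction $(c-x)/|c-x|$ and the height $-\log\operatorname{vol}B(x,|c-x|)$. These particles have Cox extremes. In particular, along the subsequences in \textup{(C)}, the fraction of space missed by the balls of volume $V$ centered at $\mathcal P$ converges to $\E e^{-ZV}$ for every $V>0$.
\end{theorem}

Poisson statistics and near-orthogonality were known for the shortest vectors of a \emph{random} lattice \cite{So1,So2}. Here the set is arbitrary and only the observer is random. By Jensen's inequality the limiting covered fraction is at most $1-e^{-V}$. The problem of bounding this fraction goes back to \cite{EFR}. The bound $1-1/e$ for $e^{o(\sqrt n)}$ antipodal spherical caps of total measure one is proved in \cite{HK}.

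\subsection{Open Questions}
1. If $m$ is exponential in $n$, coin tosses do not reach the Gaussian level $t$, and Theorem~\ref{thm:coins} holds trivially with $Z=0$. Is there an analogue at the correct level, for instance for binary codes of positive rate? We do not prove one. The Brownian motions used below become jump processes there, and our proof of positivity does not apply.

2. Our proof uses compactness and gives no rate of convergence. It would be useful to have one, and to determine the possible laws of $Z$ exactly.

\subsection{Related Results and Origin of the Method}
Perturbing the data slightly shows that any limit of the extremal process is invariant under a Brownian motion of the particles. We take this idea from Biskup and Louidor \cite{BL}; see also \cite{SZ}. When the particles move independently, invariance forces a Cox process, by a theorem of Liggett \cite{Li}; see also \cite{RA}. In \cite{BL,SZ}, independence comes from estimates specific to the model. The new step here is to derive it from reversibility and a first moment bound.

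Correlated particle systems were studied by Arguin and Aizenman \cite{AA}, who assume finitely many overlap values and invariance under a family of different motions. Proposition~\ref{prop:pos} resembles Talagrand's positivity principle, which is proved from the Ghirlanda--Guerra identities \cite{Pa}. Those identities are not available here. The change of measure in Lemma~\ref{lem:level1} is F\"ollmer's \cite{Fo}, and the use of such processes to study Level-1 weight is in the spirit of Eldan \cite{El}.

\section{Proofs}

\subsection{Reversible Particle Systems}
A \emph{configuration} is a finite or countable family $\x=(h_j,u_j,d_j)_j$ with
\[
h_j\in\R,\qquad u_j\in\ell^2,\quad|u_j|\le1,\qquad d_j\in[0,1],\qquad\sum_je^{2h_j}<\infty .
\]
In particular only finitely many heights exceed any given level. Put $\rho_{jk}=\ip{u_j}{u_k}$. Let $B$ be an independent cylindrical Brownian motion on $\ell^2$, so that $\E B_r(u)B_s(u')=\min(r,s)\ip u{u'}$. The configuration $\x_s$ has the same $u_j$ and $d_j$ as $\x_0=\x$, and heights
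\[
h_j(s)=h_j+B_s(u_j)-d_js .
\]
We write $\E_\x$ for expectation over $B$ with $\x$ fixed.

Labels and coordinates in $\ell^2$ carry no information. A function of a configuration or a trajectory, possibly with marked particles, is \emph{intrinsic} if it is a Borel function of the heights, drifts and overlaps that is unchanged by relabeling. Equality in law always refers to intrinsic functions. A \emph{field} assigns to $(\x,j)$ a vector $a(\x,j)$ in the closed span of the directions, in such a way that $\ip{a(\x,j)}{u_k}$ is an intrinsic function of $(\x,j,k)$.

A random configuration is a \emph{reversible system} if $(\x_0,\x_s)$ and $(\x_s,\x_0)$ have the same law for every $s>0$. Here the pair records both heights of each particle. A reversible system is stationary. Reversing one step at a time and using the Markov property shows that the law of its trajectory at finitely many times is invariant under time reversal. A function or field $a$ is \emph{conserved} if, for each $s$, almost surely $a(\x_s,j)=a(\x_0,j)$ for all $j$.

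\begin{theorem}\label{thm:system}
Consider a reversible system in which $|u_j|=1$ and $d_j=1/2$ for all $j$, and
\begin{equation}\label{eq:first}
\E\,\#\{j:h_j>y\}\le e^{-y}\qquad(y\in\R).
\end{equation}
Then almost surely every overlap is $0$ or $1$. Group the particles with equal directions. The maximal heights of the groups have the law of $\{\log Z-\log\Gamma_k\}_{k\ge1}$, where $Z\ge0$ is independent of $(\Gamma_k)$ and $\E Z\le1$. The set is empty when $Z=0$.
\end{theorem}

We first show that overlaps are nonnegative in every reversible system. Applied to the system seen from one particle, this makes the relation $\rho_{jk}>0$ transitive. We then show that its equivalence classes are trivial.

\subsection{A Positivity Principle}

\begin{proposition}\label{prop:pos}
In every reversible system, almost surely $\rho_{jk}\ge0$ for all $j,k$.
\end{proposition}

The proposition does not assume \eqref{eq:first}. In its proof we may condition on the configuration being nonempty. Define
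\[
G_j(\x)=\frac{e^{2h_j}}{\sum_ke^{2h_k}},\qquad p_s(\x,j)=\E_\x G_j(\x_s).
\]
Both are strictly positive probability vectors in $j$. Let $\mathcal H$ be the Hilbert space of fields with
\[
\|a\|_{\mathcal H}^2=\E\sum_jG_j(\x)|a(\x,j)|^2<\infty .
\]
Let $\Pi$ be the orthogonal projection onto the closed subspace of conserved fields. The orthogonal projection onto the fields that do not depend on $j$ is $Qa=\sum_kG_k(\x)a(\x,k)$. For a bounded field $a$, put
\begin{equation}\label{eq:as}
a_s(\x,j)=\frac{\E_\x[G_j(\x_s)\,a(\x_s,j)]}{p_s(\x,j)} .
\end{equation}

\begin{lemma}\label{lem:proj}
Let $a$ be a bounded field. As $s\to\infty$, we have $a_s(\x_s,j)\to\Pi a(\x_0,j)$ in probability for each $j$, and
\begin{equation}\label{eq:conv}
\E\sum_jp_s(\x,j)\,|a_s(\x,j)-\Pi a(\x,j)|^2\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
Sample $J$ from $G(\x_0)$, independently of $B$, and put $\alpha_s=a_s(\x_s,J)$. For $r\le s$, reversing time on $[0,s]$ and using the Markov property gives
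\begin{align*}
\E\ip{\alpha_r}{\alpha_s}
&=\E\sum_jG_j(\x_s)\ip{a_r(\x_{s-r},j)}{a_s(\x_0,j)}\\
&=\E\sum_j\ip{(p_ra_r)(\x_{s-r},j)}{a_s(\x_0,j)}
=\E\sum_j(p_s|a_s|^2)(\x_0,j).
\end{align*}
The last expression does not depend on $r$, so it equals $\E|\alpha_s|^2$. Hence $\E|\alpha_r-\alpha_s|^2=\E|\alpha_r|^2-\E|\alpha_s|^2$, and $\alpha_s$ converges in $L^2$. Since $G_j>0$, each $a_s(\x_s,j)$ converges in probability.

Given $\x_0$, the limit is measurable with respect to $\bigcap_s\sigma(B_r:r\ge s)$. This $\sigma$-field is trivial, by time inversion and Blumenthal's zero--one law. The limit is therefore the bounded field
\[
\bar a(\x_0,j)=\lim_{s\to\infty}\E_{\x_0}a_s(\x_s,j).
\]

We claim that $\bar a$ is conserved. Fix $r$ and condition the convergence $a_s(\x_s,j)\to\bar a(\x_0,j)$ on the trajectory up to time $r$. By the Markov property there is a field $a'$ such that $\bar a(\x_0,j)=a'(\x_r,j)$ almost surely, for all $j$. Reversing time on $[0,2r]$ gives $\bar a(\x_{2r},j)=a'(\x_r,j)$, which proves the claim.

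If $c\in\mathcal H$ is conserved, then by reversibility, \eqref{eq:as} and stationarity,
\begin{align*}
\E\ip{\alpha_s}{c(\x_0,J)}&=\E\ip{\alpha_s}{c(\x_s,J)}=\E\sum_j\ip{(p_sa_s)(\x_0,j)}{c(\x_0,j)}\\
&=\E\sum_jG_j(\x_s)\ip{a(\x_s,j)}{c(\x_s,j)}=\ip ac_{\mathcal H}.
\end{align*}
Letting $s\to\infty$ shows that $\bar a=\Pi a$. Finally, the left side of \eqref{eq:conv} equals $\E|\alpha_s-\bar a(\x_s,J)|^2=\E|\alpha_s-\bar a(\x_0,J)|^2$, which tends to zero.
\end{proof}

Let $u$ denote the conserved field $(\x,j)\mapsto u_j$, and define
\begin{equation}\label{eq:w}
b=2(u-Qu),\qquad w=\Pi b=2(u-\Pi Qu).
\end{equation}
The field $b$ is the gradient of $\log G_j$ with respect to the shifts $h_k\mapsto h_k+\ip{u_k}{z}$, $z\in\ell^2$. Consequently $b_s$ is the gradient of $\log p_s$. The fields $b$, $b_s$ and $w$ are bounded by $4$. For a conserved field $c$ we abbreviate $c(\x_0,j)$ to $c_j$.

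As functions of $B_s$, the weights $G_j(\x_s)$ form a smoothed Voronoi partition of Gaussian space. The cell of $j$ has mass $p_s$ and centroid $sb_s$, and the Level-1 inequality reads $\frac s2|b_s|^2\le\log(1/p_s)$. The next lemma shows that a typical cell is asymptotically extremal for it. This is a local counterpart of the Level-1 extremality in \cite{Si}.

\begin{lemma}\label{lem:level1}
Run the system up to time $s$ and then sample $J$ from $G(\x_s)$. As $s\to\infty$,
\[
\frac1s\log\frac1{p_s(\x_0,J)}-\frac12|w_J|^2\longrightarrow0,\qquad\frac1sB_s(c_J)-\ip{c_J}{w_J}\longrightarrow0
\]
in probability, for every bounded conserved field $c$.
\end{lemma}

\begin{proof}
Fix $\x_0$ and $j$. The conditional probability of $J=j$ given the trajectory up to time $r$ is the martingale $N_r=p_{s-r}(\x_r,j)$. By the Clark--Ocone formula, $dN_r=N_r\ip{\theta_r}{dB_r}$ with $\theta_r=b_{s-r}(\x_r,j)$. Conditioning on $J=j$ multiplies the law of $B$ by $N_s/N_0$. By Girsanov's theorem, $W_r=B_r-\int_0^r\theta_{r'}\,dr'$ is a cylindrical Brownian motion under the conditional law, and
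\begin{align*}
\log\frac{G_j(\x_s)}{p_s(\x_0,j)}&=\int_0^s\ip{\theta_r}{dW_r}+\frac12\int_0^s|\theta_r|^2\,dr,\\
B_s(c_j)&=W_s(c_j)+\int_0^s\ip{c_j}{\theta_r}\,dr .
\end{align*}
Now average over $\x_0$ and $J$. The terms involving $W$ have second moment $O(s)$. The finite variable $\log G_J(\x_s)$ has a law that does not depend on $s$. By stationarity and conservation of $w$, the quantity $\E|\theta_r-w_J|^2$ is the left side of \eqref{eq:conv} for the field $b$ at time $s-r$. Its average over $r\in[0,s]$ tends to zero, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
\emph{Step 1: $\ip{w_j}{w_k}\ge0$ for all $j,k$.} Fix $\eps>0$ and sample $J,J'$ independently from $G(\x_s)$. The probability that $\ip{w_J}{w_{J'}}\le-3\eps$ does not depend on $s$. Put $q_{jk}=|w_j|^2+|w_k|^2$. By Lemma~\ref{lem:level1}, with probability tending to one the pair $(j,k)=(J,J')$ satisfies
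\begin{equation}\label{eq:two}
p_s(\x_0,j)\,p_s(\x_0,k)\ge e^{-sq_{jk}/2-\eps s},\qquad B_s(w_j+w_k)\ge sq_{jk}-\eps s .
\end{equation}
Condition on $\x_0$. Consider a fixed pair $(j,k)$ that satisfies the first inequality and has $\ip{w_j}{w_k}\le-3\eps$. By Chernoff's bound, the second inequality has probability at most
\[
\exp\Bigl(\frac s2|w_j+w_k|^2-sq_{jk}+\eps s\Bigr)\le e^{-sq_{jk}/2-2\eps s}\le e^{-\eps s}p_s(\x_0,j)\,p_s(\x_0,k).
\]
The sum over all such pairs is at most $e^{-\eps s}$. Letting $s\to\infty$ gives $\PP(\ip{w_J}{w_{J'}}\le-3\eps)=0$. Every pair is sampled with positive probability, so Step 1 follows.

\emph{Step 2: from $w$ to $u$.} Let $\mathcal K(\x)$ be the closed convex cone generated by the vectors $w(\x,j)$. Any two of its elements have nonnegative inner product, and $\mathcal K(\x_s)=\mathcal K(\x_0)$ almost surely. If a bounded field $a$ takes values in $\mathcal K$, then so do the averages $Qa$ and $a_s$. By Lemma~\ref{lem:proj}, so does $\Pi a$. These operations do not increase the supremum norm. By \eqref{eq:w},
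\[
u-(\Pi Q)^Nu=\frac12\sum_{l=0}^{N-1}(\Pi Q)^lw,
\]
and this field takes values in $\mathcal K$. By von Neumann's theorem on alternating projections, $(\Pi Q)^Nu$ converges in $\mathcal H$ to a bounded field $z$ that is conserved and does not depend on $j$. Hence $u_j-z\in\mathcal K$ for all $j$.

Since $z$ is determined by $\x_0$, we have $B_s(z)/s\to0$ in probability. Lemma~\ref{lem:level1} with $c=z$ then gives $\ip z{w_J}\to0$ in probability. The law of $\ip z{w_J}$ does not depend on $s$, so $z$ is orthogonal to every $w_j$, and hence to $\mathcal K$. Therefore
\[
\rho_{jk}=\ip{u_j-z}{u_k-z}+|z|^2\ge0 .\qedhere
\]
\end{proof}

\subsection{The System Seen from One Particle}
Assume now the hypotheses of Theorem~\ref{thm:system}, and that the system is not almost surely empty. For a particle $v$, define the configuration $\hat\x^v$ by
\[
\hat h_j=h_j-\rho_{vj}h_v,\qquad\hat u_j=u_j-\rho_{vj}u_v,\qquad\hat d_j=\tfrac12(1-\rho_{vj}).
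\]
The pair $(h_v,\hat\x^v)$ determines the marked configuration $(\x,v)$. When $\x$ evolves, $\hat\x^v$ follows the evolution defined by its own directions and drifts. Its increments are independent of those of $h_v$, because $\hat u_j\perp u_v$.

\begin{lemma}\label{lem:palm}
There are $\lambda\in(0,1]$ and a reversible system, with law $\hat\PP$, such that
\begin{equation}\label{eq:palm}
\E\sum_vF(h_v,\hat\x^v)=\lambda\int_\R\hat\E F(h,\hat\x)\,e^{-h}\,dh
\end{equation}
for all intrinsic $F\ge0$.
\end{lemma}

\begin{proof}
Let $k_s(h,h')$ be the transition density of Brownian motion with drift $-1/2$. The function $e^{-h}k_s(h,h')$ is positive and symmetric. For $\phi,\psi\ge0$ on $\R$ and an intrinsic function $F\ge0$ of a pair of configurations, put
\[
S(\phi,F)=\E\sum_v\phi(h_v)e^{h_v}F(\hat\x^v_0,\hat\x^v_s).
\]
Integrating out $h_v(s)$ gives
\[
\E\sum_v\frac{\phi(h_v)\,\psi(h_v(s))}{e^{-h_v}k_s(h_v,h_v(s))}F(\hat\x^v_0,\hat\x^v_s)=S(\phi,F)\int\psi .
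\]
By reversibility, $S(\phi,F)\int\psi=S(\psi,F^*)\int\phi$, where $F^*$ is $F$ with its arguments exchanged. Take $\psi=\one_{[0,1]}$. The case $\phi=\psi$ gives $S(\psi,F)=S(\psi,F^*)$, and the general case then gives $S(\phi,F)=S(\psi,F)\int\phi$. The second identity is \eqref{eq:palm}, with $\lambda=S(\psi,1)$ and $\hat\E F=S(\psi,F)/\lambda$. The first is the reversibility of $\hat\PP$. By \eqref{eq:first}, $\lambda$ is finite and at most one.
\end{proof}

\begin{corollary}\label{cor:trans}
Almost surely $\rho_{jk}\ge\rho_{jv}\rho_{vk}\ge0$ for all $j,v,k$. In particular $\rho_{jk}>0$ is an equivalence relation.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:pos} to the original system and to $\hat\PP$, and note that $\ip{\hat u_j}{\hat u_k}=\rho_{jk}-\rho_{jv}\rho_{vk}$.
\end{proof}

\subsection{Classification of the System}
Let $\mathscr C$ be the set of laws of $f(\xi)$, where $\xi$ is standard normal and $f$ is either a convex nondecreasing real function or identically $-\infty$. Ehrhard's inequality \cite{Eh} implies that $y\mapsto\Phi^{-1}(\PP(F\le y))$ is concave whenever $F$ is a convex function of a Gaussian vector, where $\Phi=1-\tail$. Equivalently, the law of $F$ belongs to $\mathscr C$.

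The class $\mathscr C$ is closed under weak convergence on $[-\infty,\infty)$. Indeed, quantile functions converge outside a countable set, and a convex function $\R\to[-\infty,\infty)$ is either finite everywhere or identically $-\infty$. In particular $\mathscr C$ contains the law of a countable supremum of jointly Gaussian variables, provided that the supremum is almost surely less than $+\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:system}: the overlaps]
By Proposition~\ref{prop:pos} we need only exclude overlaps in $(0,1)$. Suppose that one occurs with positive probability. Say that $v$ and $j$ are \emph{linked} if
\[
|h_v|,|h_j|\le L,\qquad 1/L\le\rho_{vj}\le1-1/L,\qquad\#\{k:h_k\ge-L\}\le K .
\]
Fix $L$ and $K$ so that the expected number $\mu$ of ordered linked pairs is positive. It is at most $K^2$. We will find a set of particles of positive intensity that meets only finitely many equivalence classes, and then show that this is impossible.

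\emph{Step 1: invariant sets of particles.} Let $\mathcal I$ be the $\sigma$-field of intrinsic events that are invariant under the evolution of $\hat\PP$. For $R\in\mathcal I$, write $v\in R$ if $\hat\x^v\in R$. This property is conserved.

Seen from $v$, the indicator of $j\in R$ is a function $\chi(h_v,\hat\x^v,j)$. By conservation and Lemma~\ref{lem:palm}, $\chi(h,\hat\x_0,j)=\chi(h',\hat\x_s,j)$ holds $\hat\PP$-almost surely for almost every $(h,h')$. So, up to null sets, $\chi$ does not depend on $h_v$ and is conserved under $\hat\PP$. We may therefore define a function of $\hat\x^v$ by
\[
Y_R=\sup\Bigl\{\frac{\hat h_j}{1-\rho_{vj}}:\ j\in R,\ \frac1L\le\rho_{vj}\le1-\frac1L\Bigr\}\in[-\infty,\infty).
\]
We have $Y_R\le h_v$ exactly when none of these particles $j$ is higher than $v$. If $v$ is linked to some $j\in R$, then $Y_R\ge-2L^2$.

Given $\hat\x_0$, the law of $Y_R(\hat\x_s)$ lies in $\mathscr C$. The transition operators of $\hat\PP$ form a semigroup of self-adjoint contractions on $L^2$, so they converge strongly to $\hat\E[\,\cdot\mid\mathcal I]$ as $s\to\infty$. Apply this to $\one\{Y_R\le y\}$ for rational $y$ and pass to an almost surely convergent subsequence. It follows that the conditional law of $Y_R$ given $\mathcal I$ lies in $\mathscr C$.

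\emph{Step 2: a set with uniform bounds.} Let $\mu(R)$ be the expected number of ordered linked pairs inside $R$, and let
\[
\Delta_R=\hat\E\Bigl[\int\#\{j\in R\text{ linked to }v\text{ when }h_v=h\}\,e^{-h}\,dh\Bigm|\mathcal I\Bigr].
\]
Then $\Delta_R\le Ke^L\,\hat\PP(Y_R\ge-2L^2\mid\mathcal I)$. Put $\kappa=\mu/8$ and $\delta=\min\{1/2,\kappa/(Ke^L)\}$. Let $Y$ be $Y_R$ for the set of all particles. Choose $y_1>0$ so large that
\[
R_0=\{\hat\PP(Y>y_1\mid\mathcal I)\le\delta/2\}
\]
satisfies $\mu(R_0)\ge\mu/2$. Define $R_{l+1}=R_l\cap\{\Delta_{R_l}\ge\kappa\}$ and $R=\bigcap_lR_l$. Linking is symmetric, so \eqref{eq:palm} gives
\[
\mu(R_l)-\mu(R_{l+1})\le2\lambda\,\hat\E[\one_{R_l\setminus R_{l+1}}\Delta_{R_l}]\le2\kappa\,\hat\PP(R_l\setminus R_{l+1}).
\]
Thus $\mu(R)\ge\mu/4$, and in particular $\hat\PP(R)>0$. By dominated convergence, $\Delta_R\ge\kappa$ on $R$. Hence, on $R$,
\begin{equation}\label{eq:quant}
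\hat\PP(Y_R\ge-2L^2\mid\mathcal I)\ge\delta,\qquad\hat\PP(Y_R>y_1\mid\mathcal I)\le\delta/2 .
\end{equation}

\emph{Step 3: $R$ meets finitely many classes.} On $R$, write the conditional law of $Y_R$ as that of $f(\xi)$ with $f$ convex and nondecreasing. Let $\tail(\xi_0)=\delta$ and $\tail(\xi_1)=\delta/2$. By \eqref{eq:quant}, $f(\xi_0)\ge-2L^2$ and $f(\xi_1)\le y_1$. To the left of $\xi_0$, the slope of $f$ is therefore at most $(y_1+2L^2)/(\xi_1-\xi_0)$. So $f(r)\ge-C(1+|r|)$ with a deterministic constant $C$, and $\hat\E[\one_Re^{-Y_R}]<\infty$.

Call $v\in R$ a \emph{leader} if no particle of $R$ in its equivalence class is higher. Every class that meets $R$ contains a leader, and a leader satisfies $Y_R\le h_v$. By \eqref{eq:palm}, the expected number of leaders, at all heights, is at most
\[
\lambda\int\hat\PP(R\cap\{Y_R\le h\})\,e^{-h}\,dh=\lambda\,\hat\E[\one_Re^{-Y_R}]<\infty .
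\]
Let $D(\x)$ be the least nonnegative number such that all leaders have height at least $-D(\x)$. It is almost surely finite. By Corollary~\ref{cor:trans}, every $v\in R$ has positive overlap with a particle of height at least $-D(\x)$.

\emph{Step 4: the contradiction.} Let $N=\#\{v:h_v>0\}$. Apply the last statement at time $s$ to the particles $v\in R$ with $h_v>0$ at time $0$. For every $y>0$ we get
\[
\lambda\hat\PP(R)\le\E[N\one\{D(\x_s)>y\}]+\lambda\,\PP\Bigl(\sup_{j:\rho_{vj}>0}\bigl(\hat h_j+\rho_{vj}\zeta_s\bigr)\ge-y\Bigr).
\]
In the last term $\hat\x$ has law $\hat\PP$, and $\zeta$ is an independent Brownian motion with drift $-1/2$, started from a standard exponential variable. We have $\zeta_s\to-\infty$, and only finitely many $\hat h_j$ exceed any given level. So the supremum tends to $-\infty$, and the last term vanishes as $s\to\infty$. The first term tends to zero as $y\to\infty$, uniformly in $s$, because $N$ is integrable and the law of $D(\x_s)$ does not depend on $s$. This contradicts $\hat\PP(R)>0$.
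\end{proof}

The rest of the theorem is Liggett's argument \cite{Li}. We give it in a form that will be used again.

\begin{proof}[Proof of Theorem~\ref{thm:system}: the heights]
Different groups have orthogonal directions, so their maximal heights $H_k$ move as independent Brownian motions with drift $-1/2$. Let $P_s$ be the corresponding semigroup and put
\[
Z_s=\sum_kP_s\one_{(0,\infty)}(H_k).
\]
Then $\E Z_s\le1$ by stationarity and \eqref{eq:first}.

Let $\phi:\R\to[0,1]$ be Borel and vanish below some level. Put $\bar\phi=\int\phi(h)e^{-h}dh$ and $\psi=\phi-\bar\phi\one_{(0,\infty)}$. The function $e^{-h}P_s\psi(h)$ is the convolution of $e^{-h}\psi(h)$ with a normal density of variance $s$. Since $e^{-h}\psi(h)$ is integrable with integral zero, the convolution tends to zero in $L^1(\R)$. By \eqref{eq:palm},
\[
\E\Bigl|\sum_kP_s\phi(H_k)-\bar\phi Z_s\Bigr|\le\int|P_s\psi(h)|\,e^{-h}\,dh\longrightarrow0 .
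\]
Also $\sup_kP_s\phi(H_k)\to0$ almost surely, because the heights are bounded above. Writing $H_k(s)$ for the position at time $s$ of the maximum of the $k$-th group, we obtain
\begin{equation}\label{eq:laplace}
\E_{\x_0}\prod_k\bigl(1-\phi(H_k(s))\bigr)-e^{-\bar\phi Z_s}=\prod_k\bigl(1-P_s\phi(H_k)\bigr)-e^{-\bar\phi Z_s}\longrightarrow0
\end{equation}
in $L^1$. The variables $Z_s$ are tight. Let $Z$ be a subsequential limit in law, so that $\E Z\le1$. Stationarity and \eqref{eq:laplace} give $\E\prod_k(1-\phi(H_k))=\E e^{-\bar\phi Z}$. This is the generating functional of $\{\log Z-\log\Gamma_k\}$. It also determines the law of $Z$, so $Z_s\to Z$ in law.
\end{proof}

\subsection{Passing to the Limit}

\begin{proposition}\label{prop:transfer}
A sequence of random families $(h_i,u_i)_i$ has Cox extremes if it satisfies the following two conditions.
\begin{enumerate}
\item[(H1)] For every $y$, we have $\limsup\E\,\#\{i:h_i>y\}\le e^{-y}$, and $|u_i|\to1$ in probability, uniformly over the $i$ with $h_i>y$.
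\item[(H2)] For every $s>0$ there is a second family $(h_i',u_i')_i$ on the same index set, such that exchanging the two families preserves their joint law. Moreover, for every $y$:
\begin{itemize}
\item $|u_i'-u_i|\to0$ in probability, uniformly over the $i$ with $h_i>y$;
\item given the first family, the L\'evy--Prokhorov distance between the laws of $(h_i'-h_i)_{i:h_i>y}$ and $(B_s(u_i)-s/2)_{i:h_i>y}$ tends to zero in probability.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
List the particles by decreasing height, padding with heights $-\infty$ and zero directions if necessary. The heights and overlaps form a random element of the compact space $[-\infty,\infty]^{\mathbb N}\times[-1,1]^{\mathbb N\times\mathbb N}$. Take any subsequential limit in law and discard the particles at $-\infty$. By (H1) and Fatou's lemma, the limit satisfies \eqref{eq:first}. Hence no height is $+\infty$, and $\sum_je^{2h_j}<\infty$ almost surely. The limiting overlaps are those of unit vectors in $\ell^2$. With $d_j=1/2$ we obtain a random configuration $\x$.

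Fix $s$ and $y$. The particles with $\min(h_i,h_i')>y$ form a finite family whose law is invariant under the exchange in (H2). For all but countably many $y$, (H1) and (H2) show that this family converges in law to the corresponding part of $(\x_0,\x_s)$. As $y\to-\infty$ these parts exhaust $(\x_0,\x_s)$. They determine its law, as one sees by ordering the particles by $\min(h_j,h_j(s))$ and breaking ties at random. So $\x$ is a reversible system, and Theorem~\ref{thm:system} applies.

The number of particles above any level is tight, and every subsequential limit has overlaps in $\{0,1\}$. This gives (D). It also shows that the retained heights converge to the maximal heights of the groups, which gives (C).
\end{proof}

\subsection{Proofs of the Main Results}
We use the standard facts that $\tail(t+y/t)/\tail(t)\to e^{-y}$ as $t\to\infty$, and that this ratio is at most $e^{-y}$ for $y\ge0$.

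\begin{proof}[Proof of Theorem~\ref{thm:coins}]
Pinelis \cite{Pi} proved that, for an absolute constant $C$,
\begin{equation}\label{eq:pinelis}
\PP(\ip ax\ge r)\le(1+C/r)\,\tail(r)\qquad(|a|\le1,\ r>0).
\end{equation}
This gives the first moment bound in (H1). Let $\psi(r)=r^2/2-\log\cosh r\ge0$. For a particle with direction $a=\pm a_i$ and coordinates $a(l)$, Chernoff's bound gives
\[
\PP(h>y)\le\exp\Bigl(-y-\frac{t^2}2-\frac{t^2}2(1-|a|^2)-\sum_l\psi(ta(l))\Bigr).
\]
We have $2me^{-t^2/2}=O(t)$. So with probability $1-O(e^{-y}/t)$, every particle above $y$ satisfies
\[
\frac{t^2}2(1-|a|^2)+\sum_l\psi(ta(l))\le2\log t .
\]
This completes (H1). Since $\psi(r)\ge c_\eps r^2$ for $|r|\ge\eps$, it also gives
\begin{equation}\label{eq:lind}
\sum_la(l)^2\,\one\{|ta(l)|\ge\eps\}\le\frac{2\log t}{c_\eps t^2}\longrightarrow0 .
\end{equation}

For (H2), obtain $x'$ from $x$ by flipping each coordinate independently with probability $p=s/(4t^2)$, and keep the directions. The pair $(x,x')$ is exchangeable. Given $x$,
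\[
h'-h=-2t\sum_l\eta_l\,a(l)x_l,
\]
where the $\eta_l$ are independent Bernoulli variables with mean $p$. The mean of this increment is $-2p(t^2+h)$, which tends to $-s/2$ for bounded $h$. For two particles with directions $a,\tilde a$, the covariance of the increments is $s(1-p)\ip a{\tilde a}$. By \eqref{eq:lind}, Lindeberg's condition holds for the particles above $y$. Their number and heights are tight, so the multivariate central limit theorem gives (H2). Proposition~\ref{prop:transfer} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
We have $\E H_1=t(\beta(A)-t)$. By \eqref{eq:pinelis}, $\PP(H_1>y)\le Ce^{-y}$ for $y\ge0$. Fatou's lemma and Jensen's inequality give, along each subsequence in (C),
\[
\limsup\E H_1\le\gamma+\E\log Z\le\gamma .
\]
This proves (c). If $\E H_1$ is bounded below, it also proves that $Z>0$ almost surely. Each $H_k$ is then tight, so (D) applies to the $k$ best tests, which proves (a).

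Under the assumption of (b), the $k$ best tests are all retained with probability tending to one. The rescaled gaps therefore converge to $k\log(\Gamma_{k+1}/\Gamma_k)$. These are independent standard exponential variables, whatever the law of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) The first moment bound is immediate, and $m\tail((t+y/t)/(1-\eps))\to0$ for every $\eps\in(0,1)$. This gives (H1). Let $\sigma=s/(2t^2)$ and $g'=e^{-\sigma}g+\sqrt{1-e^{-2\sigma}}\,\tilde g$, with $\tilde g$ an independent copy of $g$. The pair $(g,g')$ is exchangeable, and
\begin{equation}\label{eq:ou}
h_i'=e^{-\sigma}h_i-(1-e^{-\sigma})t^2+t\sqrt{1-e^{-2\sigma}}\,\ip{a_i}{\tilde g}.
\end{equation}
This gives (H2), and Proposition~\ref{prop:transfer} applies.

(b) Work along a subsequence on which the particles converge to a system $\x$. By (a) it suffices to show that the law of $\log Z$ is in $\mathscr C$. Fix $s,L>0$ and put
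\[
\Psi(g)=\E\bigl[\max(-L,\max_ih_i')\bigm|g\bigr].
\]
This is a convex function of $g$, so its law is in $\mathscr C$. We claim that, as $m\to\infty$, it converges in law to
\[
\Psi_s=\E_{\x_0}\max\bigl(-L,\sup_jh_j(s)\bigr).
\]
If both maxima are restricted to the $K$ particles that are highest initially, the claim follows from \eqref{eq:ou}. For any $L'$, the restriction matters only if more than $K$ particles have $h_i>-L'$, or if some particle has $h_i\le-L'$ and $h_i'>-L$. By exchangeability, the second event has the same probability as the event that some particle has $h_i>-L$ and $h_i'\le-L'$. By (H1) and (H2), both probabilities are small, uniformly in large $m$, if first $L'$ and then $K$ are large. Since $\PP(\max_ih_i'>y)\le e^{-y}$ for $y\ge0$, the restriction changes $\Psi$ by a small amount in $L^1$. The restricted versions of $\Psi_s$ increase to $\Psi_s$, and the claim follows. So the law of $\Psi_s$ is in $\mathscr C$.

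Now apply \eqref{eq:laplace} with $\phi=\one_{(y,\infty)}$, and integrate over $y>-L$. The $L^1$ norm of the difference in \eqref{eq:laplace} is at most $2e^{-y}$, so dominated convergence applies. We obtain $\Psi_s-F_L(Z_s)\to0$ in $L^1$, where
\[
F_L(z)=-L+\int_{-L}^\infty\bigl(1-e^{-ze^{-y}}\bigr)\,dy=\E\max(-L,\log z-\log\Gamma_1).
\]
Hence the law of $F_L(Z)$ is in $\mathscr C$. As $L\to\infty$, $F_L(Z)$ decreases to $\gamma+\log Z$, which proves (b).

(c) Let $f(r)=\max_{k\le K}(b_kr+c_k)$ and $C=1+\max_k(c_k+b_k^2/2)$. Take independent standard normal variables $\xi,g_1,g_2,\dots$, and put
\[
X_{ik}=\Bigl(1-\frac{C-c_k}{t^2}\Bigr)g_i+\frac{b_k}t\,\xi\qquad(i\le m/K,\ k\le K).
\]
Add zero variables to make the total $m$. The variances are at most $1-2t^{-2}+O(t^{-4})\le1$ for large $m$. Since $t(\max_{i\le m/K}g_i-t)\to-\log\Gamma_1-\log K$ in law, the normalized maximum converges to $-\log\Gamma_1+f(\xi)-C-\log K$.
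\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
A ball of volume $e^{-y}$ centered at $x$ contains $e^{-y}$ points on average, which gives (H1). Let $r$ be the radius of the ball of volume one, so that $h_c=-n\log(|c-x|/r)$. Put $x'=x+(r\sqrt s/n)g$ with $g$ standard Gaussian. Modulo the period lattice, the map $(x,g)\mapsto(x',-g)$ preserves the joint law. So the families seen from $x$ and from $x'$ can be exchanged.

If $h_c$ is bounded, then $|c-x|=r(1+O(1/n))$. Also $|x'-x|/r\to0$ in probability, so the directions change by $o(1)$. Finally,
\[
h_c'-h_c=-\frac n2\log\Bigl(1-\frac{2r\sqrt s\,\ip g{u_c}}{n|c-x|}+\frac{r^2s|g|^2}{n^2|c-x|^2}\Bigr)=\sqrt s\,\ip g{u_c}-\frac s2+o(1)
\]
in probability. This is (H2), and Proposition~\ref{prop:transfer} applies. The point $x$ is missed by the balls of volume $V$ exactly when $H_1<-\log V$, and the probability of this event tends to $\E e^{-ZV}$.
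\end{proof}

\section{Interpretation of earlier constructions}\label{sec:examples}

We end by locating some matrices in this picture. Let $W$ be an $N\times N$ Hadamard matrix divided by $\sqrt N$, with rows $W_i$.

\emph{Hadamard matrices and trees.} As shown in \cite{Si} by means of \cite{FKLZ}, the vector $Wx$ is asymptotically standard Gaussian on rectangles, and $\beta(W)=t+(\gamma+o(1))/t$. So $Z=1$, and Corollary~\ref{cor:near}(c) is sharp. The tree matrices of \cite{St,Al} stay a constant factor below $t$, so they have $Z=0$.

\emph{A shift that is not Gaussian.} Fix $b>0$, add two coins $x_{N+1},x_{N+2}$, and use the rows
\[
\bigl(\sqrt{1-2b^2/t^2}\;W_i,\ b/t,\ b/t\bigr).
\]
Up to $o(1)$, the heights of the directions $\pm W_i$ are shifted by $-b^2\pm b(x_{N+1}+x_{N+2})$. Gaussian approximation on rectangles gives
\[
Z=e^{-b^2}\cosh\bigl(b(x_{N+1}+x_{N+2})\bigr).
\]
This variable takes exactly two values. The convexity statement of Theorem~\ref{thm:gauss}(b) therefore does not extend to coins.

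\emph{The second-order term is needed.} Consider the $m=2N^2$ rows $(W_i,\pm W_j)/\sqrt2$, padded with zero columns to make a square matrix $A$. For the two blocks $x',x''$ of the data,
\[
\|Ax\|_\infty=\frac{\|Wx'\|_\infty+\|Wx''\|_\infty}{\sqrt2}.
\]
By \eqref{eq:t},
\[
\beta(A)=\sqrt2\,\beta(W)=\sqrt{2\log(2m)}-\frac{\log\log(2m)+O(1)}{\sqrt{2\log(2m)}} .
\]
This matrix has the optimal leading term, and its second-order term is twice the optimal one. A second best test is obtained from a best one by changing the row in a single block, so for every $x$ the two best tests can be chosen with inner product $\pm1/2$. Thus the conclusion of Corollary~\ref{cor:near}(a) fails for matrices that are optimal only to first order.

\end{document}
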